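\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\paradot#1{\par\medskip\noindent{\bf\boldmath #1.}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ind#1{[\![#1]\!]}
\def\Var{\operatorname{Var}}
\def\var{\operatorname{var}}
\def\poly{\operatorname{poly}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf On Approximating Symmetric Functions\\ at Barron's Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equivariant Multi-Layer Perceptrons (EMLPs), which include Deep Sets, can
approximate every continuous permutation-invariant or -equivariant function of
$n$ particles in $d$ dimensions. The usual proofs need networks whose size
explodes with $n$ and $d$. For unconstrained networks, Barron's theorem gives
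error $O(C/\sqrt N)$ with $N$ neurons in any dimension, where $C$ is the first
Fourier moment of the target. Averaging such a network over all permutations
costs a factor $n!$. We prove that no such factor is needed. An EMLP with five
hidden layers and $N$ neurons per particle attains root-mean-square error
$O(C/\sqrt N)$, for every input distribution, with an \emph{absolute} constant
and no logarithms. The same holds for every symmetric target that is a shallow
network of path norm $C$ and arbitrary width. No depth or activation function
improves this rate. For particles in the Euclidean ball we also obtain
\emph{uniform} error $\eps$ with a Deep Set of size $(C/\eps)^{O(1)}$, again
independently of $n$ and $d$.

\bigskip\setcounter{tocdepth}{1}
{\parskip=-2ex\tableofcontents}
\end{abstract}

%==============================================================
\section{Introduction}\label{sec:intro}
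%==============================================================

\paradot{Neural networks}
A universality theorem does not say how large a network has to be. For functions
of a given smoothness, the size grows exponentially with the input dimension.
The classical way out is due to Barron \cite{Bar93}. If the Fourier transform of
$f$ has first moment $C$, then a Multi-Layer Perceptron (MLP) with $N$ hidden
neurons approximates $f$ to within $2C/\sqrt N$ in $L^2(P)$. Neither the
dimension nor the input distribution $P$ enters this bound.

\paradot{Symmetric functions}
Functions of point clouds or of identical particles take $n$ vectors in $\R^d$
and do not depend on their order. They are usually modelled by an Equivariant
MLP (EMLP) \cite{ZKR17}. This runs the same network on every particle and lets
the copies communicate only through sums. Hutter \cite{Hut20} proves that EMLPs
are universal, using a polynomial basis with about $\binom{n+d}{d}$ elements. He
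expects that EMLPs should need about the same size as MLPs, cautions that the
size of this basis could get in the way, and names Barron's class as a target
for future error bounds. We prove such a bound, with the optimal rate.

\paradot{The difficulty}
The neurons in Barron's network are not symmetric, even if the target is. A
neuron sees $w_1\cdot x_1+\dots+w_n\cdot x_n$, with a different weight vector
for every particle. Its average over all orderings has $n!$ terms, and for a
plane wave it is a permanent. One could instead sort the particles inside the
EMLP. But any particle may end up at any position, so each particle then has to
compute $n$ inner products per neuron. The size would again grow with $n$.

\paradot{Results}
We measure the size of an EMLP by the number $N$ of hidden neurons per particle.
The following hold for invariant and for equivariant targets.
\begin{itemize}\itemsep=0ex
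\item[(a)] Error $O(C/\sqrt N)$ in $L^2(P)$ is attained for all $n$, $d$ and $P$,
  with five hidden layers, two of which sum over particles. If $n\ge N$, a Deep
  Set with three hidden layers suffices (Theorem~\ref{thm:main}).
\item[(b)] This rate is optimal up to a constant, whatever the depth and the
  activation function (Theorem~\ref{thm:lower}).
\item[(c)] For particles in the Euclidean ball, uniform error $\eps$ is attained
  with one summing layer and size $(C/\eps)^{O(1)}$ (Theorem~\ref{thm:unif}).
\end{itemize}
With two more layers, the network in (a) has $O(Nd)$ non-zero weights and runs
in time $O(Nnd)$. Barron's network has of order $Nnd$ weights and the same
running time. So the EMLP matches Barron's bound at the same computational cost,
is exactly symmetric, and saves a factor $n$ in weights.

\paradot{Content}
Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:def} defines the
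networks and the function class and states the main theorem. Its proof occupies
Sections~\ref{sec:res}--\ref{sec:net}. Section~\ref{sec:lower} gives the lower
bound and Section~\ref{sec:unif} treats uniform approximation.
Section~\ref{sec:disc} lists open problems. The notation is collected in
Appendix~\ref{app:not}.

\paradot{Remarks}
The main work lies in two estimates. Lemmas~\ref{lem:res} and~\ref{lem:hash}
show that a symmetric Barron function changes by only $O(C/\sqrt K)$ on average
if the particles are hashed into $K$ buckets and resampled within them, however
large $n$ is. Lemma~\ref{lem:est} shows that a symmetrized neuron then has an
estimator of bounded variance and bounded \emph{expected} cost. The tools we
borrow are credited in Section~\ref{sec:rel}.

%==============================================================
\section{Related Work}\label{sec:rel}
%==============================================================

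\paradot{Universality \cite{ZKR17,Han19,Hut20}}
Zaheer et al.\ introduce Deep Sets and the equivariant layer. Han et al.\ give
explicit size bounds of order $\eps^{-nd}$. Hutter proves that two hidden layers
and one mixing layer suffice for all continuous equivariant functions. To
approximate all continuous symmetric functions, a Deep Set must sum at least $n$
features \cite{Wag22}. Polynomially many features suffice if the outer function
is an arbitrary continuous map \cite{Wan23}, which does not bound the size of
the outer network.

\paradot{Rates under smoothness \cite{Sie26,BDOT21,LMXY25}}
Siegel et al.\ show that Deep Sets and related models match the rates of ReLU
MLPs on H\"older classes. These rates deteriorate with the dimension of the
data. Bachmayr et al.\ study approximation by symmetric polynomials, and Lu et
al.\ mitigate the curse of dimensionality for symmetric Korobov functions by
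means of sparse grids. Their function classes differ from Barron's, whose
members need only be Lipschitz.

\paradot{Yang\&Zhu (2025) \cite{YZ25}}
This is the closest result. It approximates $G$-invariant Barron functions by
shallow networks averaged over the group $G$. Each neuron is evaluated $|G|$
times, which here is $n!$. We obtain the Monte Carlo rate without this average.

\paradot{Zweig\&Bruna (2021,2022) \cite{ZB21,ZB22}}
The first paper studies function spaces whose norms are defined through the Deep
Set architecture itself. Our hypothesis is the ordinary Barron condition, which
makes no reference to summing over particles. The second paper shows that, with
analytic activations on complex inputs, Deep Sets can need exponential width to
match networks that sum over pairs. Theorem~\ref{thm:sim} shows that ReLU
networks behave differently.

\paradot{Borrowed tools}
Sampling neurons at random is Maurey's argument, as used in \cite{Bar93}.
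Sampling orderings, and keeping only a few particles, are both used in Janossy
pooling \cite{Mur19}. Comparing draws with and without replacement underlies the
finite de Finetti theorem \cite{DF80}, and Lemma~\ref{lem:res}(ii) is a variant
of Hoeffding's variance computation \cite{Hoe51}. Hashing by a Gaussian
projection is from \cite{DIIM04}. Section~\ref{sec:ml} uses multilevel Monte
Carlo \cite{Gil08} with randomly chosen levels \cite{RG15}. Taking a median over
several grids is from \cite{LSYZ21,Sie23}.

%==============================================================
\section{Equivariant Networks and Barron Functions}\label{sec:def}
%==============================================================

This section fixes the architecture and the function class, states the main
theorem, and puts the target into a normal form. The letter $c$ denotes positive
absolute constants, whose value may change from line to line. We write
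$\ind{\cdot}$ for the indicator of a statement.

\paradot{Particles}
Let $B$ be the closed unit ball of any norm on $\R^d$, such as the cube or the
Euclidean ball. Weight vectors are measured in the dual norm
$|w|:=\max_{x\in B}w\cdot x$. The input is $X=(x_1,\dots,x_n)\in B^n$ with
$n\ge2$. A map $B^n\to\R^n$ is equivariant if and only if its $i$th output is
$f(x_i|x_{\neq i})$, for one function $f$ that is symmetric in the arguments
after the bar \cite{Hut20}. We therefore work with
\[
  f(y|Z),\qquad Z=(z_1,\dots,z_m),\qquad m:=n-1,\qquad f\text{ symmetric in }Z .
\]

\paradot{Equivariant MLP}
An EMLP has one \emph{channel} per particle. Starting from $x_i^0=x_i$, its
hidden layers compute
\[
  x_i^{\ell+1}=\sigma\Big(W^\ell x_i^\ell+V^\ell\sum_{j\neq i}x_j^\ell+b^\ell\Big),
  \qquad \sigma(t)=\max\{0,t\},
\]
and the output of channel $i$ is an affine function of its last hidden layer.
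All weights are shared between channels, so this output has the form
$G(x_i|x_{\neq i})$. A layer is \emph{mixing} if $V^\ell\neq0$. The \emph{size}
is the total number of hidden neurons in one channel. With a single mixing layer
we have $G(y|Z)=\rho(\eta(y),\sum_j\eta(z_j))$ for two MLPs $\rho$ and $\eta$.
Fixing $y=0$ then gives a \emph{Deep Set}.

\paradot{Barron functions}
We say that $f$ has \emph{Barron constant} $C$ if, on $B^n$,
\begin{equation}\label{eq:barron}
  f(y|Z)=f(0)+C\cdot\E\,h\Big(w_0\cdot y+\sum_{j=1}^m w_j\cdot z_j\Big)
\end{equation}
for some random $(h,w_0,\dots,w_m)$, where $h$ is $1$-Lipschitz, $h(0)=0$, and
$\sum_{j=0}^m|w_j|\le1$. Only the values of $h$ on $[-1,1]$ matter. We take $h$
constant on either side of this interval, so that $|h|\le1$. The individual
terms in \eqref{eq:barron} need not have any symmetry.

\paradot{Examples}
Let $f(X)=\int e^{\mathrm i\,\Omega\cdot X}\hat f(d\Omega)$ be real, and put
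$\|\Omega\|:=\max_{X\in B^n}\Omega\cdot X$, which is the sum of the dual norms
of the $n$ blocks of $\Omega$. Then \eqref{eq:barron} holds with Barron's
original constant $C=\int\|\Omega\|\,|\hat f|(d\Omega)$. To see this, draw
$\Omega$ from $\|\Omega\|\,|\hat f|/C$, use the weights $\Omega/\|\Omega\|$, and
take $h(t)=(\cos(\|\Omega\|t+\vartheta)-\cos\vartheta)/\|\Omega\|$, where
$\vartheta$ is the phase of $\hat f$ at $\Omega$.

The class also contains every one-hidden-layer network with a $1$-Lipschitz
activation, inner weights $\Omega_l$ and outer weights $a_l$, provided that
$\sum_l|a_l|\,\|\Omega_l\|\le C$. It contains their infinite-width versions
\cite{Bac17,EMW22} too. Finally, if a $k$-body potential has Barron constant
$C$, then so does its average over all $k$-tuples of distinct particles, for
every $n\ge k$.

\begin{theorem}[Barron's theorem for EMLPs]\label{thm:main}
Let $f(y|Z)$ be symmetric in $Z$ with Barron constant $C$. Let $P$ be any
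probability measure on $B^n$, and let $N\ge1$.
\begin{itemize}\itemsep=0ex
\item[(i)] There is an EMLP $G$ of size at most $N$, with at most five hidden
layers of which at most two are mixing, such that
\[
  \|G-f\|_{L^2(P)}\ \le\ \frac{c\,C}{\sqrt N}.
\]
\item[(ii)] There is an EMLP $G$ of size at most $N$, with at most three hidden
layers of which at most one is mixing, such that
$\|G-f\|_{L^2(P)}\le c\,C/\sqrt{\min\{N,n\}}$.
\end{itemize}
The constant $c$ does not depend on $n$, $d$, $B$, $P$ or $f$.
\end{theorem}

\paradot{All channels and invariant targets}
Apply the theorem to the average of $P$ over all permutations. This bounds the
mean over all $n$ channels of the squared error under $P$. If $f$ is totally
symmetric, then by convexity the average of the $n$ outputs obeys the same
bound, and it is exactly invariant. To obtain a Deep Set from (ii), put all
particles into $Z$, add a dummy argument $y$ with $w_0=0$, and let $P$ be
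concentrated on $y=0$.

\paradot{Normal form}
In the proofs of upper bounds we assume $C=1$ and $f(0)=0$. Since $f$ is
symmetric in $Z$, we may insert an independent uniform permutation $I$ of
$\{1,\dots,m\}$ into \eqref{eq:barron}:
\begin{equation}\label{eq:normal}
  f(y|Z)=\E\,h\Big(w_0\cdot y+\sum_{j=1}^m w_j\cdot z_{I_j}\Big).
\end{equation}
Reordering $w_1,\dots,w_m$ within each draw does not change the right-hand side.
Write $w_j=\alpha_ju_j$ with $\alpha_j=|w_j|$ and $|u_j|\le1$. We may thus assume
\begin{equation}\label{eq:sorted}
  \alpha_1\ge\dots\ge\alpha_m,\qquad\text{and hence}\qquad j\alpha_j\le1 .
\end{equation}
We call $j\in\{1,\dots,m\}$ a \emph{slot}, and write
$\bar z:=\frac1m\sum_iz_i$.

%==============================================================
\section{Resampling within Buckets}\label{sec:res}
%==============================================================

Sums over particles make it easy to fill the slots independently. They do not
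make it easy to use every particle exactly once, as \eqref{eq:normal} demands.
Independent draws cause an error of order $m^{-1/2}$, already for $f=|\bar z|$
and $d=1$. This is too large when $N\gg n$. In this section we reduce the error
by drawing independently only within buckets.

\paradot{Buckets and ranks}
Fix $Z$ and a partition of $\{1,\dots,m\}$ into possibly empty \emph{buckets}
$A_1,\dots,A_K$. The first $|A_1|$ of the \emph{ranks} $1,\dots,m$ are owned by
$A_1$, the next $|A_2|$ by $A_2$, and so on. Let $A(r)$ be the bucket that owns
rank $r$. Draw a uniform permutation $\tau$ of $\{1,\dots,m\}$. Given $\tau$,
draw
\begin{equation}\label{eq:J}
  J_j\ \text{ uniformly from }A(\tau(j)),\quad\text{independently for }j=1,\dots,m .
\end{equation}
Let $\Var_A(w)$ be the variance of $w\cdot z_i$ for $i$ uniform in $A$. The
within-bucket variance is $\var(w):=\frac1m\sum_b|A_b|\Var_{A_b}(w)\le|w|^2$,
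where empty buckets are omitted.

\begin{lemma}[Resampling]\label{lem:res}
Fix $w_1,\dots,w_m\in\R^d$.
\begin{itemize}\itemsep=0ex
\item[(i)] $J$ can be coupled with a uniform permutation $I$ such that
\[
  \E\Big(\sum_jw_j\cdot(z_{I_j}-z_{J_j})\Big)^2\ \le\ \sum_j\frac{2j}{m}\var(w_j).
\]
\item[(ii)] For every $k$ we have
$\E\big(\sum_{j>k}w_j\cdot(z_{J_j}-\bar z)\big)^2\le2\sum_{j>k}|w_j|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $m=1$ both left-hand sides vanish, so let $m\ge2$.

(i) Condition on $\tau$ and go through $j=1,\dots,m$. Put $I_j:=J_j$ if $J_j$ is
not among $I_1,\dots,I_{j-1}$. Otherwise draw $I_j$ uniformly from the unused
elements of $A(\tau(j))$. There is such an element, because a bucket $A$ receives
exactly $|A|$ slots. Different buckets are independent, and the law of $(I,J)$
is invariant under relabelling the elements of any bucket. Hence $I$ is uniform
among the permutations with $I_j\in A(\tau(j))$ for all $j$. Averaged over
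$\tau$, it is a uniform permutation.

Let $\Delta_j:=w_j\cdot(z_{I_j}-z_{J_j})$, which has mean zero given $\tau$. We
claim that the $\Delta_j$ are orthogonal given $\tau$. It suffices to consider
slots $j<l$ with the same bucket $A$. As $J_l$ is independent of $(I_j,J_j)$, we
have $\E[\Delta_j\,w_l\cdot z_{J_l}|\tau]=0$. By construction
$J_j\in\{I_1,\dots,I_j\}$, so $I_l$ differs from both $I_j$ and $J_j$. By the
relabelling invariance, $(I_j,I_l)$ and $(J_j,I_l)$ are then both uniform on the
ordered pairs of distinct elements of $A$. Thus
$\E[\Delta_j\,w_l\cdot z_{I_l}|\tau]=0$, which proves the claim.

It remains to compute $\E\Delta_j^2$. Suppose slot $j$ has bucket $A$ and shares
it with $p$ earlier slots. If $|A|=1$ then $\Delta_j=0$. Otherwise $I_j\neq J_j$
with probability $p/|A|$, and on this event $(I_j,J_j)$ is a uniform pair of
distinct elements. So
\[
  \E[\Delta_j^2|\tau]=\frac p{|A|}\cdot\frac{2|A|}{|A|-1}\Var_A(w_j).
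\]
Slot $j$ has bucket $A$ with probability $|A|/m$, and then $p$ has mean
$(j-1)(|A|-1)/(m-1)$. Therefore
$\E\Delta_j^2=2\frac{j-1}{m-1}\var(w_j)\le\frac{2j}m\var(w_j)$.

(ii) Each $J_j$ is uniform on $\{1,\dots,m\}$, so the diagonal terms contribute
at most $\sum_{j>k}|w_j|^2$. Let $\mu_j(r)$ be the mean of
$w_j\cdot(z_i-\bar z)$ over $i\in A(r)$. Then $\sum_r\mu_j(r)=0$ and
$\frac1m\sum_r\mu_j(r)^2\le|w_j|^2$. With $j,l>k$, the other terms contribute
\[
  \sum_{j\neq l}\E\,\mu_j(\tau(j))\mu_l(\tau(l))
  =\frac{1}{m(m-1)}\sum_r\Big(\sum_j\mu_j(r)^2-\Big(\sum_j\mu_j(r)\Big)^2\Big)
  \le\sum_{j>k}|w_j|^2 .\qedhere
\]
\end{proof}

\paradot{Choosing the buckets}
We hash along a random direction adapted to $f$. Define
\[
  \Gamma:=\E\sum_{j=1}^m\alpha_ju_ju_j^\top,
  \qquad\text{so that}\qquad z^\top\Gamma z\le1\ \text{ for }z\in B .
\]
Let $a$ be a centred Gaussian vector with covariance $\Gamma$, independent of
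$(h,w)$. Put $t_b:=\tan(\pi(\frac bK-\frac12))$ for $0<b<K$, with $t_0=-\infty$
and $t_K=\infty$, and let
\[
  A_b:=\{i:t_{b-1}<a\cdot z_i\le t_b\}.
\]
With $J$ drawn as in \eqref{eq:J}, set
\[
  S:=w_0\cdot y+\sum_{j=1}^mw_j\cdot z_{J_j},\qquad F_a(y|Z):=\E[h(S)\,|\,a].
\]

\begin{lemma}[Error of resampling]\label{lem:hash}
At every input, $\E(F_a-f)^2\le\min\{2/m,\ 8\pi/K\}$.
\end{lemma}

\begin{proof}
Condition on $a$. By \eqref{eq:normal}, Jensen's inequality,
Lemma~\ref{lem:res}(i) and \eqref{eq:sorted},
\[
  (F_a-f)^2\le\E\Big[\sum_j\frac{2j}m\alpha_j^2\var(u_j)\,\Big|\,a\Big]
  \le\frac2m\,\E\Big[\sum_j\alpha_j\var(u_j)\,\Big|\,a\Big].
\]
This is at most $2/m$. Next let $\delta_{il}^2:=(z_i-z_l)^\top\Gamma(z_i-z_l)\le4$.
We have $|A|\Var_A(u)=\frac1{|A|}\sum(u\cdot(z_i-z_l))^2$, where the sum is over
pairs $i<l$ in $A$. Only buckets with $|A|\ge2$ contribute, so
\[
  (F_a-f)^2\le\frac1{m^2}\sum_{i<l}\delta_{il}^2\,\ind{i\text{ and }l\text{ share a bucket}}.
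\]
It suffices to show that each summand has mean at most $16\pi/K$.

Fix a pair with $\delta:=\delta_{il}>0$, and put $s=a\cdot z_i$ and
$s'=a\cdot z_l$. Then $\xi:=(s-s')/\delta$ is standard normal. We can write
$s=\xi'+\beta\xi$ and $s'=\xi'+\beta'\xi$, where $|\beta|,|\beta'|\le1$ and
$\xi'$ is independent of $\xi$ with $\E\xi'^2\le1$. If $i$ and $l$ share a
bucket, then $|\arctan s-\arctan s'|\le\pi/K$, so
\[
  \delta|\xi|=\sqrt{(1+s^2)(1+s'^2)}\,\sin|\arctan s-\arctan s'|
  \le\frac\pi K\,(1+2\xi'^2+2\xi^2).
\]
With $\kappa:=\pi/(K\delta)$, this forces $|\xi|\le2\kappa(1+2\xi'^2)$ or
$|\xi|\ge1/(4\kappa)$. The density and the mean of $|\xi|$ are both at most
$\sqrt{2/\pi}$. The two events therefore have total probability at most
$(6+4)\kappa\sqrt{2/\pi}\le8\kappa$. Finally,
$8\kappa\delta^2=8\pi\delta/K\le16\pi/K$.
\end{proof}

%==============================================================
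\section{Multilevel Sampling}\label{sec:ml}
%==============================================================

One sample of $h(S)$ still involves all $m$ slots, each with a real value. We
now replace it by a random quantity that needs only $O(1)$ binary tests on
average. Heavy slots are read with many tests, lighter slots with few, and the
lightest are filled with the mean $\bar z$.

\paradot{Binary tests}
The random choices will become the weights of a network, so they must not depend
on the input. Draw $Q_1,\dots,Q_m$ independently and uniformly from $(0,1)$.
List the bucket $A=A(\tau(j))$ in decreasing order of $u_j\cdot z_i$, breaking
ties by index. Let $J_j$ be the element at position $\lfloor Q_j|A|\rfloor+1$.
Given $(a,h,w)$, this realizes \eqref{eq:J}. For $s_j:=u_j\cdot z_{J_j}\in[-1,1]$
and any $\theta$,
\begin{equation}\label{eq:test}
  s_j>\theta\quad\Longleftrightarrow\quad
  \sum_{i\in A(\tau(j))}\big(\ind{u_j\cdot z_i>\theta}-Q_j\big)>0 .
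\end{equation}
We call one such comparison a \emph{test}. Its outcome is symmetric in $Z$.

\paradot{Levels}
Throughout this section $k$ ranges over $1,2,4,\dots$. Draw $U_1,\dots,U_m$
independently and uniformly from $(0,1)$. At level $k$, a slot $j\le k$ gets
$q=q_{jk}:=\lceil(k/j)^{2/3}\rceil$ tests, which round $s_j$ to
\[
  \hat s_{jk}:=-1+\frac2q\sum_{l=1}^q\ind{s_j>-1+2(l-U_j)/q}\ \in[-1,1].
\]
The sum is $q(s_j+1)/2$ rounded at random, without bias, to a neighbouring
integer. So, given $s_j$, the value $\hat s_{jk}$ has mean $s_j$ and variance at
most $1/q^2\le(j/k)^{4/3}$. Level $k$ uses $\sum_{j\le k}q_{jk}\le4k$ tests.

Let $h_k$ be the piecewise linear interpolant of $h$ at $k+1$ equally spaced
points from $-1$ to $1$. On $[-1,1]$ it satisfies $|h_k-h|\le1/k$ and
$|h_k|\le1$. Put
\begin{equation}\label{eq:Sk}
  S_k:=w_0\cdot y+\sum_{j\le k}\alpha_j\hat s_{jk}+\bar w_k\cdot\bar z\ \in[-1,1],
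  \qquad \bar w_k:=\sum_{j>k}w_j,\qquad H_k:=h_k(S_k).
\end{equation}
Here and below, sums over $j$ run over slots, so $1\le j\le m$.

\begin{lemma}[Accuracy of the levels]\label{lem:levels}
There are numbers $\eps_k>0$, depending only on $\alpha_1,\dots,\alpha_m$, such
that at every input
\[
  \E\big[(H_k-h(S))^2\,\big|\,a,h,w\big]\le\eps_k^2,
  \qquad\text{and}\qquad \sum_k\sqrt k\,\eps_k\le52 .
\]
\end{lemma}

\begin{proof}
Let $e_k^2:=\sum_j\alpha_j^2\min\{1,j/k\}^{4/3}$. Given $J$, the rounding errors
are independent and centred. Together with Lemma~\ref{lem:res}(ii) this gives
\[
  \E\big[(S_k-S)^2\,\big|\,a,h,w\big]
  \le\sum_{j\le k}\alpha_j^2(j/k)^{4/3}+2\sum_{j>k}\alpha_j^2\le2e_k^2 .
\]
So the first claim holds with $\eps_k:=1/k+\sqrt2\,e_k$.

For the second, group the slots into blocks $i\le j<2i$, where $i\le m$ is a
power of two. By \eqref{eq:sorted},
$e_k\le\sum_i\sqrt i\,\alpha_i\min\{1,2i/k\}^{2/3}$. Summing two geometric
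series, one over $k\le2i$ and one over $k>2i$, gives
\[
  \sum_k\sqrt k\,\min\{1,2i/k\}^{2/3}
  \le\sqrt{2i}\,\Big(\frac1{1-2^{-1/2}}+\frac{2^{-1/6}}{1-2^{-1/6}}\Big)\le17\sqrt i .
\]
Also $i\alpha_i\le2\sum_{i/2<j\le i}\alpha_j$, so $\sum_ii\alpha_i\le2$. Hence
$\sum_k\sqrt k\,e_k\le34$, and $\sum_k\sqrt k\,\eps_k\le3.5+34\sqrt2\le52$.
\end{proof}

A bound $\eps_k=O(k^{-1/2})$ for each level separately would lose a logarithm in
what follows. Summability removes this loss. Any exponent strictly between $1/2$
and $1$ could replace $2/3$.

\paradot{The estimator}
Put $D_1:=H_1$ and $v_1:=1$. For $k\ge2$ put $D_k:=H_k-H_{k/2}$ and
$v_k:=\eps_k+\eps_{k/2}$. By Lemma~\ref{lem:levels},
\begin{equation}\label{eq:v}
  \E[D_k^2\,|\,a,h,w]\le v_k^2,\qquad
  \sum_k\sqrt k\,v_k\le1+52(1+\sqrt2)\le127 .
\end{equation}
Fix a power of two $M$. Given all previous choices, draw independent bits
$\zeta_k$ with means $p_k:=v_k/(127\sqrt k)\in(0,1]$. Define
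\[
  Y:=\sum_{k\le M}\frac{\zeta_k}{p_k}D_k,\qquad
  \operatorname{cost}(Y):=\sum_{k\le M}\zeta_k\,k .
\]
Once $(a,h,w,\tau,Q,U,\zeta)$ are drawn, $Y$ is a deterministic function of the
input. Neither the law of these variables nor the cost depends on the input.

\begin{lemma}[Bounded variance at bounded cost]\label{lem:est}
We have $\E\operatorname{cost}(Y)\le1$. At every input,
$\E[Y^2|a]\le1+127^2$ and $|\E[Y|a]-F_a|\le52/\sqrt M$.
\end{lemma}

\begin{proof}
By \eqref{eq:v}, $\sum_kp_kk\le1$. With respect to $\zeta$ alone, $Y$ has mean
$H_M\in[-1,1]$ and variance at most $\sum_kD_k^2/p_k$. So
$\E[Y^2|a,h,w]\le1+\sum_kv_k^2/p_k\le1+127^2$. Finally
$\E[Y|a]=\E[H_M|a]$, and $\eps_M\le52/\sqrt M$ by Lemma~\ref{lem:levels}.
\end{proof}

\begin{lemma}[A cheap approximation]\label{lem:cheap}
For every $P$ there are $M$ realizations of $Y$ with a common $a$ and total cost
at most $2M$, whose average $\bar Y$ satisfies
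\[
  \|\bar Y-f\|_{L^2(P)}^2\le\frac cM+\frac c{\max\{K,m\}} .
\]
\end{lemma}

\begin{proof}
Draw $a$, and then $M$ conditionally independent copies of $Y$. At every input,
Lemma~\ref{lem:est} gives
\[
  \E(\bar Y-f)^2\le\frac{1+127^2}M+\frac{2\cdot52^2}M+2\,\E(F_a-f)^2 .
\]
Apply Lemma~\ref{lem:hash} and integrate over $P$. By Markov's inequality the
total cost is at most $2M$ with probability at least $\frac12$. Conditioning on
this event at most doubles the expected squared error, so a suitable realization
exists.
\end{proof}

%==============================================================
\section{Construction of the Network}\label{sec:net}
%==============================================================

We now compute the function $\bar Y$ of Lemma~\ref{lem:cheap} by an EMLP of size
$O(M+K)$. The first mixing layer tells every particle which ranks its bucket
owns. The second carries out the tests.

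\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\bar Y$ is a fixed linear combination of terms $h_k(S_k)$ whose
levels $k$ sum to at most $3M$. So there are at most $12M$ tests. Each test is
specified by constants $(u,\theta,Q,r)$, where $r=\tau(j)$ in \eqref{eq:test}.
Channel $i$ has to evaluate $\bar Y$ at $y=x_i$ and $Z=x_{\neq i}$.

For the moment we allow step units $\ind{t>0}$ besides ReLUs. For integers they
also provide $\ind{t\ge r}=\ind{t-r+\frac12>0}$. A value needed in a later layer
is carried along as $\sigma(t)-\sigma(-t)$.

\smallskip\noindent\emph{Layer 1.}
Compute the hash bits $\beta_b(x_i):=\ind{a\cdot x_i>t_b}$, where $\beta_0=1$
and $\beta_K=0$. For every test compute $\gamma(x_i):=\ind{u\cdot x_i>\theta}$.
For every term compute $w_0\cdot x_i$ and $\bar w_k\cdot x_i$.

\smallskip\noindent\emph{Layer 2 (mixing).}
Among all $n$ particles, bucket $b$ contains
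$n_b:=\sum_{j=1}^n(\beta_{b-1}-\beta_b)(x_j)$. For a bit $\beta$ we have
$n_b\beta=\sigma(n_b-n(1-\beta))$. So $2K$ neurons provide all summands of
\[
  R_i^-:=\sum_{b=1}^Kn_b\beta_b(x_i),\qquad R_i^+:=\sum_{b=1}^Kn_b\beta_{b-1}(x_i).
\]
When all $n$ particles are ranked, the bucket of $x_i$ owns the ranks in
$(R_i^-,R_i^+]$. This layer also forms
$w_0\cdot x_i+\frac1m\sum_{j\neq i}\bar w_k\cdot x_j$ for every term.

\smallskip\noindent\emph{Layer 3.}
For every test and both $r'\in\{r,r+1\}$, compute the bits
\[
  \ind{R_i^\pm\ge r'}\qquad\text{and}\qquad
  \gamma(x_i)\ind{R_i^\pm\ge r'}=\ind{R_i^\pm-n(1-\gamma(x_i))\ge r'} .
\]
The bit $\chi_{r'}(i):=\ind{R_i^+\ge r'}-\ind{R_i^-\ge r'}$ says whether the
bucket of $x_i$ owns rank $r'$. Both $\chi_{r'}(i)$ and
$\gamma(x_i)\chi_{r'}(i)$ are linear in this layer.

\smallskip\noindent\emph{Layer 4 (mixing).}
Channel $i$ needs the ranks in $Z=x_{\neq i}$, not those in $X$. Deleting
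particle $i$ amounts to deleting rank $R_i^+$. So the bucket that owns rank $r$
in $Z$ is the one that owns rank $r$ in $X$ if $r<R_i^+$, and rank $r+1$ in $X$
otherwise. Put
\[
  T_{r'}:=\sum_{j\neq i}\chi_{r'}(j)\,(\gamma(x_j)-Q),\qquad e:=\ind{R_i^+\ge r+1}.
\]
The bit $e$ is available from layer 3, and $|T_{r'}|<n$. The outcome of the test
\eqref{eq:test} is therefore
$\ind{T_r-n(1-e)>0}+\ind{T_{r+1}-ne>0}$, which takes two units.

\smallskip\noindent\emph{Layer 5.}
By \eqref{eq:Sk}, every $S_k$ is affine in layer 4. On $[-1,1]$, the function
$h_k$ is a constant plus a linear combination of $k$ ReLUs. The affine output
then forms $\bar Y$.

\smallskip\noindent\emph{Removing the steps.}
Replace every unit $\ind{t>0}$ by $\sigma(\lambda t)-\sigma(\lambda t-1)$. The
two agree unless $0<t<1/\lambda$. By induction over the layers, at each fixed
input the output equals $\bar Y$ for all large $\lambda$. The replaced units
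take values in $[0,1]$, so the output is bounded on $B^n$ uniformly in
$\lambda$. By dominated convergence it tends to $\bar Y$ in $L^2(P)$. Choose
$\lambda$ so that the distance is at most $M^{-1/2}$.

\smallskip\noindent\emph{Conclusion.}
For (i) take $K=M$. The size is at most $c_0M$ for an absolute constant $c_0$,
and the error is at most $c/\sqrt M$ by Lemma~\ref{lem:cheap}. Let $M$ be the
largest power of two with $c_0M\le N$. If there is none, then $N<c_0$ and $G=0$
will do, since $|f|\le1$.

For (ii) take $K=1$ and the same $M$. A test is now simply
$\ind{\sum_{j\neq i}(\gamma(x_j)-Q)>0}$. Layers 2--4 thus collapse to a single
mixing layer, and Lemma~\ref{lem:cheap} gives squared error $c/M+c/m$.
\end{proof}

\paradot{Number of weights}
Insert one layer that stores $R_i^\pm$ and one that stores the $S_k$. Then all
layers after the first have $O(N)$ non-zero weights in total, and the first has
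$O(Nd)$. Each sum over particles is computed once for all channels, so all $n$
outputs take time $O(Nnd)$.

%==============================================================
\section{Optimality}\label{sec:lower}
%==============================================================

The rate of Theorem~\ref{thm:main}(i) cannot be improved uniformly in $d$. The
reason is that a narrow first layer is blind to many directions, and later
layers cannot recover them.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$, $N\ge1$, $d=2N$ and $B=[-1,1]^d$. The symmetric function
$f(X)=\frac1{nd}\sum_i\|x_i\|_2^2$ has Barron constant $2$. There is a
probability measure $P$ on $B^n$ such that $\|G-f\|_{L^2(P)}\ge c/\sqrt N$ for
every EMLP $G$ with at most $N$ neurons per channel in its first layer. This
holds for any depth and any measurable activation function.
\end{theorem}

\begin{proof}
For the Barron constant, apply $h(t)=t^2/2$ to a uniformly chosen entry of $X$.
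Let $P$ be the law of $(x,\dots,x)$, where $x$ has density
$p(x)=\prod_{l=1}^dp_1(x_l)$ with $p_1(t)\propto\max\{0,1-t^2\}^4$. In this
proof $x_l$ denotes a coordinate of $x$. On such inputs $f=\|x\|_2^2/d$, while
$G$ depends on $x$ only through $(W^0+(n-1)V^0)x$. So $G$ is constant along some
subspace of dimension $N$. Let $\Pi$ be the orthogonal projector onto it, and
let $L:=\sum_{l,l'}\Pi_{ll'}\partial_l\partial_{l'}$ be its Laplacian.

The functions $p_1'/p_1$ and $p_1''/p_1$ are centred and square-integrable under
$p_1$. Hence the summands of
\[
  \frac{Lp}p=\sum_l\Pi_{ll}\frac{p_1''}{p_1}(x_l)
  +2\sum_{l<l'}\Pi_{ll'}\frac{p_1'}{p_1}(x_l)\frac{p_1'}{p_1}(x_{l'})
\]
are orthogonal, and $\|Lp/p\|_{L^2(P)}^2\le c\sum_{l,l'}\Pi_{ll'}^2=cN$. We may
assume $G\in L^2(P)$. Integrating first along the subspace gives
$\int G\,Lp=0$. Integration by parts gives $\int f\,Lp=\int p\,Lf=2N/d=1$. By
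Cauchy--Schwarz, $1=\int(f-G)\,Lp\le\|f-G\|_{L^2(P)}\sqrt{cN}$.
\end{proof}

%==============================================================
\section{Uniform Approximation}\label{sec:unif}
%==============================================================

We finally turn to the supremum norm and to networks with a single mixing layer.
For many particles we use resampling again. For few particles we can afford to
simulate an unconstrained network, so we treat this first.

\paradot{Simulating an MLP}
The next result combines the encoding of a multiset by its power sums
\cite{ZKR17,Hut20} with a median over shifted grids. It needs no Barron
assumption.

\begin{theorem}[Simulation of MLPs]\label{thm:sim}
Let $B\subseteq[-1,1]^d$ and $0<\delta\le1$, and let $f(y|Z)$ be symmetric in
$Z$. Let $g$ be a ReLU MLP with $N$ hidden neurons such that
$|g(X')-f(X)|\le\eps$ whenever $X=(y,Z)\in B^n$ and
$\|X'-X\|_\infty\le\delta$. Then some EMLP $G$ with one mixing layer and size at
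most $(2nd+1)N+\poly(n,d,\log\frac2\delta)$ satisfies $|G-f|\le\eps$ on $B^n$.
\end{theorem}

\begin{proof}
Let $T=2nd+1$. For $t=0,\dots,T-1$, grid $t$ consists of the points
$\omega_{tl}=-2+\delta(l+t/T)$ with $l\ge0$. Call it \emph{clean} for $X$ if no
entry of $X$ lies in an interval $(\omega_{tl},\omega_{tl}+\delta/T)$. These
intervals are pairwise disjoint, so at most $nd$ grids are not clean. We build
one branch per grid, which has error at most $\eps$ if its grid is clean. The
median of the $T$ branches then has error at most $\eps$ everywhere. It is
computed exactly by $\poly(T)$ ReLUs, using pairwise minima and maxima.

Fix a clean grid. For each entry $x$ of $X$, binary search finds the
$\lceil\log_2(3/\delta)\rceil$ bits of the largest $l$ with $x>\omega_{tl}$.
Each comparison is with a grid point $\omega$ that is affine in the earlier
bits. It is carried out exactly by $\sigma(s)-\sigma(s-1)$ with
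$s=T(x-\omega)/\delta$. Concatenating the bits of a particle $z$ gives an
integer key $\kappa(z)$, which determines each entry of $z$ to within $\delta$.

On bits, a ReLU network simulates any Boolean circuit exactly, since negation is
affine and conjunction is $\sigma(s+s'-1)$. So it runs any polynomial-time
algorithm in polynomial size. Each channel computes the bits of
$\kappa,\kappa^2,\dots,\kappa^m$. The mixing layer sums each bit over the other
channels, and passes on the channel's own key. Each sum $s$ is an integer in
$[0,m]$ and is turned back into bits by
$\ind{s\ge l}=\sigma(s-l+1)-\sigma(s-l)$.

From these bits a circuit computes the first $m$ power sums of the keys of $Z$.
Newton's identities give the monic integer polynomial whose roots are these
keys. It can be factored in polynomial time \cite{LLL82}, which recovers the
keys with their multiplicities. We obtain a point $X'$ within $\delta$ of
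$(y,Z')$, where $Z'$ is a permutation of $Z$. The branch outputs $g(X')$, which
is within $\eps$ of $f(y|Z')=f(y|Z)$.
\end{proof}

If $g$ has uniform error $\eps/2$ and Lipschitz constant $\Lambda$ with respect
to $\|\cdot\|_\infty$, then the hypothesis holds with
$\delta=\min\{1,\eps/(2\Lambda)\}$. So $\Lambda$ and $1/\eps$ enter the overhead
only through their logarithms.

\paradot{Barron functions}
We can now remove the dependence on $n$ and $d$ in the supremum norm as well.

\begin{theorem}[Uniform approximation]\label{thm:unif}
Let $B$ be the Euclidean unit ball, let $f(y|Z)$ be symmetric in $Z$ with Barron
constant $C$, and let $0<\eps\le C/2$. Then some EMLP $G$ with one mixing layer
and size at most $(C/\eps)^c$ satisfies $|G-f|\le\eps$ on all of $B^n$.
\end{theorem}

\begin{proof}
Take $C=1$ and $f(0)=0$. It suffices to reach error $O(\eps)$ with size
$\poly(1/\eps)$. Let $k:=\lceil\eps^{-2}\rceil$.

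We use a standard sampling bound. Let
$\Phi(y_1,\dots,y_p)=\E\,h(\sum_jw_j\cdot y_j)$ with $|w_j|\le1$, and let
$\Phi_M$ be the corresponding average over $M$ independent draws. Symmetrization
and the contraction principle \cite[Lem.~6.3, Thm.~4.12]{LT91} each cost a
factor $2$. With independent random signs $\varsigma_l$ they give
\begin{equation}\label{eq:rad}
  \E\sup_{B^p}|\Phi_M-\Phi|
  \le4\sum_{j=1}^p\E\Big\|\frac1M\sum_{l=1}^M\varsigma_lw_j^{(l)}\Big\|_2
  \le\frac{4p}{\sqrt M}.
\end{equation}
For $p\le k+2$, some $\poly(1/\eps)$ draws therefore achieve uniform error $\eps$.

\smallskip\noindent\emph{Case $m\ge k$.}
Use a single bucket, so that the $J_j$ are independent and uniform. By
\eqref{eq:sorted} we have $\sum_{j>k}\alpha_j^2\le1/k$. By
Lemmas~\ref{lem:hash} and~\ref{lem:res}(ii), $f$ is everywhere within
$2\sqrt{2/k}$ of
\[
  \E\,h\Big((w_0\cdot y+\bar w_k\cdot\bar z)+\sum_{j=1}^kw_j\cdot z_{J_j}\Big),
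  \qquad\bar w_k=\sum_{j>k}w_j .
\]
This is the mean over $J$ of a function $\Phi(y,\bar z,z_{J_1},\dots,z_{J_k})$.
By \eqref{eq:rad} it suffices to approximate the mean over $J$ for one fixed
$(h,w)$.

The argument of $h$ is then a sum of $k+1$ independent variables in $[-1,1]$,
the first of which is deterministic. Round each independently and without bias
to a neighbouring multiple of $1/q$, where $q:=\lceil(k+1)/\eps\rceil$. This
changes the sum by at most $\eps$. The rounded $j$th variable equals $l/q$ with
probability
\[
  \frac1m\sum_{i=1}^m\max\{0,\,1-|q\,w_j\cdot z_i-l|\},\qquad|l|\le q .
\]
Each summand takes three ReLUs, so one mixing layer provides all these laws. It
also provides $w_0\cdot y+\bar w_k\cdot\bar z$, from which the same hat
functions give the law of the first rounded variable.

It remains to convolve the $k+1$ laws one after the other, and to take the inner
product with the fixed vector $(h(l/q))_l$. This needs $\poly(1/\eps)$
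multiplications. Each can be done to accuracy $\eps'$ on $[-2,2]^2$ with
$O(1/\eps')$ ReLUs, by interpolating the squares in $4st=(s+t)^2-(s-t)^2$.
Convolution with a probability vector does not increase the $\ell^1$ norm. So
the accumulated $\ell^1$ error is at most $\eps'$ times the number of
multiplications. Choose $\eps'$ to make this at most $\eps$. Then all factors
stay in $[-2,2]$, and $|h|\le1$ gives the claim.

\smallskip\noindent\emph{Case $m<k$.}
We first reduce $d$. The matrix $\Gamma':=\E\sum_{j=0}^m\alpha_ju_ju_j^\top$ has
trace at most $1$. Let $\Pi$ project onto the span of its leading $\min\{k,d\}$
eigenvectors. The remaining eigenvalues are at most $1/k$. For $x\in B$ and
$x':=x-\Pi x$, Cauchy--Schwarz gives
$\E\sum_{j=0}^m|w_j\cdot x'|\le(x'^\top\Gamma'x')^{1/2}\le k^{-1/2}$. Each $I_j$
in \eqref{eq:normal} is uniform, so
\[
  |f(y|Z)-f(\Pi y|\Pi Z)|
  \le\E|w_0\cdot y'|+\frac1m\sum_{i=1}^m\E\sum_{j=1}^m|w_j\cdot z_i'|\le2\eps .
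\]
The projection can be absorbed into the first layer. We may therefore assume
$d\le k$, and we have $n\le k$.

Apply \eqref{eq:rad} to \eqref{eq:barron} with $p=n$, and replace each $h$ by a
piecewise linear interpolant of accuracy $\eps$. This gives a ReLU MLP of size
$\poly(1/\eps)$ with uniform error $2\eps$. It is $\sqrt k$-Lipschitz with
respect to $\|\cdot\|_\infty$. Theorem~\ref{thm:sim} with $\delta=\eps/\sqrt k$
completes the proof.
\end{proof}

For totally symmetric targets, a dummy argument $y=0$ turns the networks of
Theorems~\ref{thm:sim} and~\ref{thm:unif} into Deep Sets.

\paradot{The role of the ball}
Theorem~\ref{thm:unif} fails for the cube. A subspace of codimension at most
$d/2$ meets $[-1,1]^d$ in a polytope, and each vertex $x$ of this polytope has at
least $d/2$ entries $\pm1$. An EMLP with at most $d/2$ neurons in its first
layer thus confuses some such $(x,\dots,x)$ with $0$. Its uniform error on
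$\frac1{nd}\sum_i\|x_i\|_2^2$ is then at least $\frac14$.

%==============================================================
\section{Discussion}\label{sec:disc}
%==============================================================

\paradot{Summary}
For symmetric and equivariant Barron functions, the worst-case $L^2$ error of
EMLPs of size $N$, over all $n$, $d$ and $P$, is of exact order $C/\sqrt N$. For
this class, this confirms the expectation in \cite{Hut20} that EMLPs need no
more neurons than MLPs and save a factor of order $n$ in weights. The size of
the multisymmetric polynomial basis plays no role. Symmetry is used twice. It
lets us sort the weights of every neuron, and it lets us replace the lightly
weighted particles by the mean.

\paradot{Open problems}
We reach the optimal rate with one mixing layer only if $n\ge N$, and otherwise
use two. We do not know whether one always suffices, or whether two hidden
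layers give any polynomial rate. The exponent in Theorem~\ref{thm:unif} is large
and we have not optimized it. Anti-symmetric functions call for a differently
normalized Barron norm \cite{AL23} and are not treated here.

\paradot{Outlook: Learning}
Like Barron's theorem, our results only assert that good weights exist. The
networks of Theorem~\ref{thm:main} are shallow and their weights are drawn at
random from a distribution determined by $f$. Whether gradient descent finds
comparable networks is left open.

\appendix
\section{List of Notation}\label{app:not}

\begin{tabbing}
\hspace{0.22\textwidth} \= \kill
{\bf Symbol} \> {\bf Explanation}\\[0.5ex]
$n,\ d$ \> number and dimension of the particles\\
$B,\ |w|$ \> domain of one particle, dual norm of a weight vector\\
$y,\ Z,\ m$ \> distinguished particle, the other particles, their number $n-1$\\
$\bar z$ \> mean of the particles in $Z$\\
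$f,\ C$ \> target function and its Barron constant\\
$G,\ N$ \> EMLP and its number of hidden neurons per channel\\
$P$ \> input distribution\\
$h,\ w_j=\alpha_ju_j$ \> profile and weights of a random neuron\\
$a,\ \Gamma$ \> Gaussian hash direction and its covariance\\
$K,\ A_b,\ A(r)$ \> number of buckets, $b$th bucket, bucket that owns rank $r$\\
$\tau$ \> random assignment of ranks to slots\\
$I_j,\ J_j$ \> particle in slot $j$, drawn without and with replacement\\
$S,\ F_a$ \> argument of a resampled neuron, resampled target\\
$Q_j,\ U_j$ \> uniform variables that select and round slot $j$\\
$k,\ S_k,\ H_k$ \> level, and the approximations of $S$ and $h(S)$ at that level\\
$\zeta_k,\ p_k$ \> whether level $k$ is kept, and with which probability\\
$Y,\ M,\ \bar Y$ \> multilevel estimator, number of copies, their average\\
$\sigma,\ \ind{\cdot}$ \> ReLU, indicator\\
$c$ \> positive absolute constant
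\end{tabbing}

\end{document}
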